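# Which changes are seen by multivariate Cramér–von Mises detectors?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential change-point procedures based on empirical distribution functions are meant to react to any change in the distribution of the monitored observations. This work examines whether the Cramér–von Mises detectors of Kojadinovic and Verdier (2021) do so in dimension $d\ge2$. Large changes between continuous distributions turn out to leave them bounded in probability. Any such change is shown to move mass only within a set that is covered by countably many graphs and has Hausdorff dimension at most $d-\kappa_d$, for an explicit $\kappa_d>0$. The phenomenon also slows detection when densities exist. For independent observations whose components have mutual information at most $I\ge1$, the smallest size of change that is always detected is of exact order $I/\log m$, where $m$ is the size of the learning sample. The corresponding order for the Kolmogorov–Smirnov detector is $m^{-1/2}$. For bounded copula densities, the rate is polynomial, but no better than $m^{-1/(2d+1)}$. The main tool is a lemma on covering a set by disjoint boxes whose vertices belong to it.

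## 1. Introduction

Consider a learning sample $X_1,\dots,X_m$ of $d$-dimensional observations with continuous distribution function (d.f.) $F$, followed by observations $X_{m+1},\dots,X_n$ that are examined one at a time. The horizon is $n=\lfloor m(T+1)\rfloor$ for a fixed $T>0$. Under the alternative of interest, the observations after time $k^\star=\lfloor mc\rfloor$, with $c\in[1,T+1)$, have a continuous d.f. $G\ne F$.

To detect such a change, Kojadinovic and Verdier (2021) form the weighted differences

$$
\mathbb H(j,k,x)=\frac{j(k-j)}{m^{3/2}q(j/m,k/m)}\{F_{1:j}(x)-F_{j+1:k}(x)\},\qquad m\le j<k\le n.
$$

Here $F_{j:k}$ is the empirical d.f. of $X_j,\dots,X_k$, and $q(s,t)=\max\{s^\gamma(t-s)^\gamma,\delta\}$ with $\gamma\in[0,1/2]$ and $\delta\in(0,1)$. Their Kolmogorov–Smirnov detector is $R_{m,q}(k)=\max_j\sup_x|\mathbb H(j,k,x)|$. Their Cramér–von Mises detectors are

$$
S_{m,q}(k)=\max_{m\le j<k}\frac1k\sum_{i=1}^k\mathbb H(j,k,X_i)^2,\qquad
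T_{m,q}(k)=\frac1m\sum_{j=m}^{k-1}\frac1k\sum_{i=1}^k\mathbb H(j,k,X_i)^2. \tag{1.1}
$$

The last one performs best overall in their experiments.

The detectors in (1.1) compare d.f.s only at the data points. Writing $\mu$ and $\nu$ for the laws corresponding to $F$ and $G$, and $H=F-G$, they therefore respond to

$$
\Lambda=\int H^2\,d\mu+\int H^2\,d\nu. \tag{1.2}
$$

Proposition 2.7 of Kojadinovic and Verdier (2021) states that all three detectors diverge under the alternative. Its proof infers the positivity of the integrals in (1.2) from the continuity of $F$ and $G$. When $d=1$, there is no difficulty: $\Lambda$ is at least the total variation of $H^3/3$, so that $\Lambda\ge\frac23\|H\|_\infty^3$. When $d\ge2$, the inference fails. We call a change *invisible* if $F\ne G$ and $\Lambda=0$. The aim of this work is to find out where invisible changes can occur, and how close a change between absolutely continuous distributions can come to being invisible.

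The closest earlier results concern independence testing, where $d=2$ and $G$ is the product of the margins of $F$. Hoeffding (1948) showed that $\int H^2d\mu=0$ then characterizes independence if the densities are continuous. Yanagimoto (1970) extended this to absolutely continuous laws and observed that continuity of $F$ is not enough. For general $G$, positivity is immediate when the integrating measure has full support, as in the test of uniformity of Mandap (2026). Other two-sample procedures use different statistics, based for instance on projections (Kim, Balakrishnan and Wasserman, 2020) or on pattern frequencies (Baringhaus and Grübel, 2026). We know of no general result locating the invisible changes, nor of any bound on $\|H\|_\infty$ in terms of $\Lambda$ that allows multivariate densities to vanish on arbitrary sets. Both are obtained below.

The second section relates the detectors to $\Lambda$ and gives examples of invisible changes. The structure of such changes is the subject of the third section, and detection rates are derived in the fourth. Open questions are collected in the last section. The main proofs are in the appendices.

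## 2. The detectors under a change

We first check that $\Lambda$ governs the behavior of the detectors, and then exhibit changes for which it vanishes.

### 2.1. What the detectors measure

Let $M_m$ stand for either $\max_kS_{m,q}(k)$ or $\max_kT_{m,q}(k)$. When $F$ and $G$ depend on $m$, we say that the change is *missed* if the observations can be coupled with an independent and identically distributed (i.i.d.) sample $X_1',\dots,X_n'$ from $F$ whose detectors $S'_{m,q}$ and $T'_{m,q}$ satisfy

$$
\max_k|S_{m,q}(k)-S'_{m,q}(k)|+\max_k|T_{m,q}(k)-T'_{m,q}(k)|\overset{\mathbb P}\to0 .
$$

The detectors then behave asymptotically as if no change had occurred. Appendix A contains the proof of the next result.

**Proposition 2.1.**

*(i) Let $F$ and $G$ be fixed. Suppose that the observations before and after the change are stretches from two stationary sequences with strong mixing coefficients $O(r^{-a})$, $a>1$. Then $M_m\overset{\mathbb P}\to\infty$ if $\Lambda>0$, and $M_m=O_{\mathbb P}(1)$ if $\Lambda=0$. If $\Lambda=0$ and the observations are independent, then $\liminf_m\mathbb P(M_m<\eta)>0$ for every $\eta>0$.*

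*(ii) Let the observations be independent, and allow $F$ and $G$ to depend on $m$. Then $M_m\overset{\mathbb P}\to\infty$ if and only if $m\Lambda\to\infty$, while $\max_kR_{m,q}(k)\overset{\mathbb P}\to\infty$ if and only if $\sqrt m\,\|H\|_\infty\to\infty$.*

*(iii) In the setting of (ii), the change is missed if $m\Lambda\to0$ and the total variation distance between $\mu$ and $\nu$ tends to zero.*

Thus, for independent observations and thresholds bounded away from zero, the power against an invisible change stays bounded away from one.

### 2.2. Examples of invisible changes

Inequalities and absolute values of vectors are taken componentwise, and $\sigma=\mu-\nu$.

*Compositional data.* If $\mu$ and $\nu$ are carried by the hyperplane $x_1+\dots+x_d=1$, then $F=G=0$ on that hyperplane. Every change between continuous distributions on a simplex is therefore invisible.

*Directional data.* Suppose that $\sigma$ changes sign under the reflection of any one coordinate. The odd part of $y\mapsto\mathbf 1(y\le x)$ is $-\frac12\operatorname{sgn}(y)\mathbf 1(|y|>|x|)$, except at $y=\pm x$. Using this in each coordinate gives

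$$
H(x)=(-1)^d\,\sigma(\{y:y>|x|\}). \tag{2.1}
$$

If $\mu$ and $\nu$ are carried by the unit sphere, then $H$ vanishes on the sphere and $\Lambda=0$.

For instance, let $Z$ be bivariate normal with standard margins and correlation $\rho$, and suppose that $Z/\|Z\|_2$ is monitored. The change from $\rho$ to $-\rho$ affects only the copula and is invisible. Yet $\|H\|_\infty=\pi^{-1}\arcsin|\rho|$. As $|\rho|\to1$, this tends to $1/2$, the largest possible distance between two bivariate copulas. Reflecting the orthants changes only the sign in (2.1), so using all four quadrants at each data point, as in Fasano and Franceschini (1987), does not help.

*Mixtures of comonotone distributions.* Both previous examples put mass on sets of pairwise incomparable points. This is not necessary. Let

$$
v_1=(2,1,1),\quad v_2=(1,2,1),\quad v_3=(1,1,2),\qquad g(u)=u\sin(\pi\log_2u).
$$

Since $|g'|<5$ and $g(0+)=g(1)=0$, the two functions $u\pm g(u)/5$ are d.f.s on $[0,1]$. Let $\mu$ and $\nu$ be the laws of $Uv_J$, where $U$ has one or the other d.f. and $J$ is independent of $U$ and uniform on $\{1,2,3\}$. For $i\ne j$, the inequality $sv_i\le uv_j$ means $s\le u/2$. Hence

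$$
H(uv_j)=\tfrac2{15}\{g(u)+2g(u/2)\}=0,\qquad u\in(0,1].
$$

This change is invisible, although it takes place on three increasing segments.

## 3. The structure of invisible changes

By a *graph* we mean a set $\{x\in\mathbb R^d:x_j=\psi(x_{-j})\}$, where $x_{-j}$ is $x$ without its $j$th coordinate and $\psi$ is a Borel function. Set

$$
\kappa_d=\frac1{9d\,8^d}.
$$

The first main result, established in Appendix C, requires no regularity.

**Theorem 3.1.** *Let $\sigma$ be a finite signed measure on $\mathbb R^d$ and let $H(x)=\sigma((-\infty,x])$. There is a Borel set $N$ such that $|\sigma|(\{H=0\}\setminus N)=0$ and*

*(i) $N$ is contained in a countable union of graphs;*

*(ii) $N$ has Hausdorff dimension at most $d-\kappa_d$.*

*In particular, if a change is invisible, then $\mu$ and $\nu$ coincide outside such a set.*

Neither property implies the other. A Borel graph can have dimension $d$, while a product of Cantor measures gives no mass to graphs and can have arbitrarily small dimension.

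The theorem yields conditions on the learning distribution alone under which every change is detected.

**Corollary 3.2.** *Suppose that either*

*(a) under $\mu$, each coordinate almost surely has a continuous conditional distribution given the others; or*

*(b) $\mu$ gives no mass to Borel sets of Hausdorff dimension at most $d-\kappa_d$.*

*Then $\int(F-G)^2d\mu>0$ for every d.f. $G\ne F$. In the setting of Proposition 2.1(i), both detectors in (1.1) therefore diverge under every change.*

Indeed, either assumption gives $\mu(N)=0$. If the integral vanishes, then $\mu$ and $\nu$ coincide on $\{H=0\}\setminus N$. This set has $\mu$-measure one, so $\mu=\nu$.

Condition (a) reduces to continuity of $F$ when $d=1$. It holds whenever the copula has a density, and also for many singular copulas. Taking $G$ to be the product of the margins extends the characterization of independence of Hoeffding and Yanagimoto to all laws satisfying (a) or (b).

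**Remark 3.3.** The graphs in Theorem 3.1 cannot be taken smooth, even when $d=2$. Let $U$ be standard uniform, and obtain $U'$ by flipping its even-numbered binary digits. Let $\tau$ be the law of $(U,U')$ and $C$ its d.f.

At each dyadic stage, every square carrying $\tau$ splits into two squares of equal mass, placed alternately on its diagonal and its antidiagonal. Monotone curves are therefore $\tau$-null. So are $C^1$ curves, since points with an axis-parallel tangent project onto a null set of the other axis.

Two independent draws from $\tau$ are discordant exactly when the first digit at which they differ is even-numbered. Given either draw, this has probability $1/3$. Hence $x+y-2C(x,y)=1/3$ on the support of $\tau$. With $\bar x$ the point of $[0,1]$ nearest to $x$, put

$$
H_0=C(\bar x,\bar y)-\frac{\bar x+\bar y}2+\frac16,\qquad D=|x-\bar x|+|y-\bar y|,\qquad H=\operatorname{sgn}(H_0)\,(|H_0|-D)_+ .
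$$

The function $H$ has compact support, and $H-H_0$ is continuous and piecewise affine. Thus $H$ is the d.f. of a signed measure $\sigma$ of total mass zero, equal to $\tau$ plus multiples of length measure on finitely many slanted segments. On $\{H\ne0\}$, we have locally $H=H_0\mp D$ and $H_0\ne0$, so $\sigma=\tau=0$ there. The normalized positive and negative parts of $\sigma$ therefore form an invisible change, and the mass that it moves includes a multiple of $\tau$.

## 4. Detection rates when the copula has a density

Corollary 3.2 says nothing about how large $m$ must be. We now compare $\Lambda$ with $\|H\|_\infty$ and translate the comparison into detection rates.

### 4.1. A comparison of the two distances

Let $\Pi$ be the product of the margins of $\mu$, and let

$$
\phi_F(s)=\sup\{\mu(E):\Pi(E)\le s\},\qquad s\in(0,1).
$$

The proofs of this section's two theorems are given in Appendix D.

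**Theorem 4.1.** *Let $F$ be a continuous d.f. and $G$ any d.f. on $\mathbb R^d$. If $\int(F-G)^2d\mu\le\lambda$ for some $\lambda\in(0,1)$, then*

$$
\|F-G\|_\infty\le2\cdot16^d\,\lambda^{1/6}+\phi_F(\lambda^{\kappa_d}). \tag{4.1}
$$

When the copula of $F$ has a density, define

$$
I(F)=\int\log\frac{d\mu}{d\Pi}\,d\mu,\qquad L(F)=\operatorname{ess\,sup}\frac{d\mu}{d\Pi}.
$$

These are the mutual information of the components and the essential supremum of the copula density. Applying the data processing inequality to the partition $\{E,E^c\}$ gives the first of the following bounds, and the second is immediate:

$$
\phi_F(s)\le\frac{I(F)+\log2}{\log(1/s)},\qquad \phi_F(s)\le L(F)\,s. \tag{4.2}
$$

No lower bound on the density and no assumption on the shape of the support are involved.

### 4.2. Consequences for the detectors

The logarithmic bound obtained from (4.1) and (4.2) has the correct order.

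**Theorem 4.2.** *Let $d\ge2$, let the observations be independent, and let $F=F^{(m)}$ and $G=G^{(m)}$ depend on $m$. There are constants $0<a_d<b_d<\infty$ such that the following holds for every sequence $1\le I_m=o(\log m)$.*

*(i) If $I(F)\le I_m$ and $\|F-G\|_\infty\ge b_dI_m/\log m$, then $M_m\overset{\mathbb P}\to\infty$.*

*(ii) There is a missed change such that, for large $m$, $F$ and $G$ have the same margins, $I(F)=I(G)\le I_m$ and $\|F-G\|_\infty\ge a_dI_m/\log m$.*

*For bounded copula densities:*

*(iii) If $L(F)=O(1)$ and $m^{\kappa_d}\|F-G\|_\infty\to\infty$, then $M_m\overset{\mathbb P}\to\infty$.*

*(iv) For every positive sequence $h_m=o(m^{-1/(2d+1)})$, there is a missed change such that, for large $m$, $F$ and $G$ have the same margins, $L(F)=L(G)\le2$ and $\|F-G\|_\infty\ge h_m$.*

By Proposition 2.1(ii), the detector $R_{m,q}$ diverges under every change of size much larger than $m^{-1/2}$, whatever the copula. When $d=1$, the detectors in (1.1) diverge under every change of size much larger than $m^{-1/3}$. The logarithmic rate thus arises from evaluating multivariate d.f.s only at the data points.

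**Remark 4.3.** In the constructions for (ii) and (iv), $\mu$ converges in total variation to a fixed absolutely continuous law. The changes are therefore missed even though the null limits of the detectors are nondegenerate.

## 5. Concluding remarks

The consistency of the detectors in (1.1) requires more than continuous margins. It holds as soon as no coordinate is, with positive probability, a function of the others. It can fail for constrained observations such as proportions or directions. Even when densities exist, a change confined to a thin layer around an empty region can require a very large learning sample.

A possible remedy is to integrate against a product of margins, as Blum, Kiefer and Rosenblatt (1961) did for independence testing. Let $\bar\Pi$ be the product of the margins of $(\mu+\nu)/2$. Once these margins are made uniform, $H$ is 2-Lipschitz in each coordinate. Hence

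$$
\int H^2\,d\bar\Pi\ge\tfrac14(4d)^{-d}\,\|H\|_\infty^{d+2}
$$

for all continuous $F$ and $G$.

The constants obtained here were not optimized, and (4.1) is not informative at usual sample sizes. Two exponents remain undetermined. The best dimension bound in Theorem 3.1 lies between $d-1$, which the sphere attains, and $d-\kappa_d$. The best exponent in Theorem 4.2(iii) lies between $\kappa_d$ and $1/(2d+1)$.

## Appendix A: Proof of Proposition 2.1

Let $W_j(x)=\sum_{i\le j}\{\mathbf 1(X_i\le x)-\mathbb P(X_i\le x)\}$. Separating $\mathbb H$ into its expectation and a centered part gives

$$
\mathbb H(j,k,x)=\sqrt m\,\beta_{jk}H(x)+\mathbb Z(j,k,x),
$$

where

$$
\beta_{jk}=\frac{(j\wedge k^\star)\{(k\vee k^\star)-(j\vee k^\star)\}}{m^2q(j/m,k/m)},\qquad
\mathbb Z(j,k,x)=\frac{kW_j(x)-jW_k(x)}{m^{3/2}q(j/m,k/m)}.
$$

Put $Z_m=\sup|\mathbb Z|$ and $V_m=\sum_{i\le n}H(X_i)^2$.

The $\beta_{jk}$ are uniformly bounded, the Riemann sum $m^{-1}\sum_j\beta_{jn}^2$ has a positive limit, and $T_{m,q}(k)\le T\,S_{m,q}(k)$. By Minkowski's inequality, there is therefore a constant $K$, not depending on $F$ and $G$, such that for large $m$

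$$
K^{-1}\sqrt{V_m}-KZ_m\le\sqrt{M_m}\le K\sqrt{V_m}+KZ_m. \tag{A.1}
$$

The same bounds hold with $\max_kR_{m,q}(k)$ in place of $\sqrt{M_m}$ and $\sqrt m\|H\|_\infty$ in place of $\sqrt{V_m}$.

*Proof of (i).* Under the stated mixing rate, the sequential empirical process of each stretch converges weakly to a tight centered Gaussian process (Bücher, 2015, Theorem 1). Since $Z_m$ is bounded by a constant times the sum of the supremum norms of these two empirical processes, $Z_m=O_{\mathbb P}(1)$.

By the ergodic theorem,

$$
V_m/m\overset{\mathbb P}\to c\int H^2d\mu+(T+1-c)\int H^2d\nu .
$$

Moreover, $V_m=0$ almost surely if $\Lambda=0$. The first two claims follow from (A.1).

For independent observations, the two empirical processes are independent. A tight centered Gaussian process belongs to any open ball around zero with positive probability. The last claim follows from the Portmanteau theorem.

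*Proof of (ii).* We use the following bound (van der Vaart and Wellner, 1996, Theorem 2.14.1). For an i.i.d. sample, the expected supremum of the empirical process is at most a constant times the uniform entropy integral of the class times the $L^2$ norm of its envelope.

Applied to the lower orthants in each stretch, it gives $\mathbb E\|W_n\|_\infty=O(\sqrt m)$, uniformly in $F$ and $G$. Doob's inequality for the submartingale $\|W_j\|_\infty$ then gives $Z_m=O_{\mathbb P}(1)$.

Furthermore, $\mathbb EV_m$ is of exact order $m\Lambda$, and $\operatorname{Var}V_m\le\mathbb EV_m$ because $|H|\le1$. Thus $V_m\overset{\mathbb P}\to\infty$ if and only if $m\Lambda\to\infty$. The claims follow from (A.1) and its analogue for $R_{m,q}$.

*Proof of (iii).* Let $\eta_m$ be the total variation distance between $\mu$ and $\nu$. Construct independent pairs $(X_i,X_i')$, identically distributed within each stretch, with $X_i'\sim\mu$ and $\mathbb P(X_i\ne X_i')\le\eta_m$. Use primes for quantities computed from the $X_i'$, so that $\mathbb H'=\mathbb Z'$.

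Apply the preceding bound to the functions $(y,y')\mapsto\mathbf 1(y\le x)-\mathbf 1(y'\le x)$, with envelope $\mathbf 1(y\ne y')$. Together with Doob's inequality, it gives $\sup|\mathbb Z-\mathbb Z'|=O_{\mathbb P}(\sqrt{\eta_m})$.

In addition, $V_m\overset{\mathbb P}\to0$, and $X_i\ne X_i'$ for only $o_{\mathbb P}(m)$ indices. Therefore, uniformly in $j$ and $k$,

$$
\frac1k\sum_{i\le k}\mathbb H(j,k,X_i)^2
=\frac1k\sum_{i\le k}\mathbb Z(j,k,X_i)^2+o_{\mathbb P}(1)
=\frac1k\sum_{i\le k}\mathbb H'(j,k,X_i')^2+o_{\mathbb P}(1).\qquad\square
$$

## Appendix B: An auxiliary covering lemma

Throughout this appendix, $\Pi=\Pi_1\otimes\dots\otimes\Pi_d$ is any product of atomless probability measures on $\mathbb R$. A *box* is a set $\mathbb R^d\cap\prod_j(a_j,b_j]$, with $-\infty\le a_j<b_j\le\infty$. Its *vertices* are the points of $\prod_j\{a_j,b_j\}$.

**Lemma B.1.** *Let $A\subset[-\infty,\infty]^d$ be a Borel set, $Q$ a box and $r\ge1$ an integer. There are at most $4^{dr}$ disjoint boxes contained in $Q$, with all their vertices in $A$, whose union $W$ satisfies*

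$$
\Pi\{(A\cap Q)\setminus W\}\le e^{-r/8^d}\,\Pi(Q).
$$

Finding one large box with vertices in a sublevel set is an idea of Carbery, Christ and Wright (1999), who used it for functions whose mixed derivative is bounded below. Here the mixed derivative $\sigma$ has no sign, and almost all of the set must be covered. The scale-by-scale dichotomy used for this purpose is in the spirit of Bourgain's (1987) bound on the dimension of harmonic measure.

We also use the box norm of Gowers (2007). For vectors $V^0,V^1$ and $\omega\in\{0,1\}^d$, write $V^\omega=(V_1^{\omega_1},\dots,V_d^{\omega_d})$. For $V^0,V^1$ independent and uniform on $[0,1]^d$, and bounded measurable $f\ge0$, put $\|f\|_\square^{2^d}=\mathbb E\prod_\omega f(V^\omega)$. One application of the Cauchy–Schwarz inequality in each coordinate gives

$$
\mathbb E\prod_\omega f_\omega(V^\omega)\le\prod_\omega\|f_\omega\|_\square; \tag{B.1}
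$$

see Green and Tao (2010, Appendix B).

*Proof of Lemma B.1.* We may assume that $\Pi(Q)>0$. We subdivide $Q$ in $r$ rounds, starting with $Q$ as the only active box.

Call an active box $P=\prod_jP_j$ *rich* if it contains a box $B=\prod_jB_j$ with vertices in $A$ such that $\Pi_j(B_j)\ge\Pi_j(P_j)/4$ for all $j$. In each round, every active box is replaced by its *children*, as follows.

- If $P$ is rich, choose such a $B$ and cut $P$ along the hyperplanes containing the faces of $B$. This produces at most $3^d$ children. The child $B$ is *selected*, and the others become active.
- If $P$ is not rich, cut each $P_j$ into four consecutive intervals of equal $\Pi_j$-measure. All $4^d$ children become active.

Children of measure zero are discarded. The selected boxes are disjoint, and their number is at most $1+4^d+\dots+4^{d(r-1)}\le4^{dr}$. Let $W$ be their union and let $E=(A\cap Q)\setminus W$.

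For a box $P$ of positive measure, let $U^0,U^1$ be independent with law $\Pi(\cdot\mid P)$, and set

$$
\Phi(P)=\mathbb P(U^\omega\in E\text{ for all }\omega\in\{0,1\}^d).
$$

We claim that every subdivided box $P$ satisfies

$$
\Phi(P)\le(1-4^{-d})\sum_{P'\text{ child of }P}\Pi(P'\mid P)\,\Phi(P'). \tag{B.2}
$$

Let $P^\omega$ be the child containing $U^\omega$. The children form a grid. Conditionally on all the $P^\omega$, the $2d$ coordinates of $U^0$ and $U^1$ are therefore independent, each following some $\Pi_j$ conditioned on an interval. Represent them by quantile transformations of uniform variables. Then (B.1) and the inequality between geometric and arithmetic means give

$$
\mathbb P\{U^\omega\in E\text{ for all }\omega\mid(P^\omega)_\omega\}
\le\prod_\omega\Phi(P^\omega)^{1/2^d}\le2^{-d}\sum_\omega\Phi(P^\omega). \tag{B.3}
$$

Next, associate with each child $P'$ a child $\iota(P')$. If $P$ is rich, let $\iota(P')$ be the selected box $B$. Otherwise, obtain $\iota(P')$ by shifting each of the $d$ indices of $P'$ by two, modulo four. In both cases, $\Pi\{\iota(P')\mid P\}\ge4^{-d}$.

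Let $\bar\omega$ be the vertex of $\{0,1\}^d$ opposite to $\omega$. The left side of (B.3) vanishes if $P^{\bar\omega}=\iota(P^\omega)$ for some $\omega$. In the rich case, this is because $E\cap B=\emptyset$. In the other case, the box spanned by $U^0$ and $U^1$ contains a full quarter of $P$ in every coordinate, so its vertices cannot all belong to $A$. Taking expectations in (B.3) now yields

$$
\Phi(P)\le2^{-d}\sum_\omega\mathbb E\big[\Phi(P^\omega)\,\mathbf 1\{P^{\bar\omega}\ne\iota(P^\omega)\}\big].
$$

For each $\omega$, the vectors $U^\omega$ and $U^{\bar\omega}$ are independent with law $\Pi(\cdot\mid P)$. This proves (B.2).

Since $\Phi\le1$, and $\Phi=0$ on selected boxes, iterating (B.2) gives $\Phi(Q)\le(1-4^{-d})^r$. Finally, (B.1) with all but one of the functions equal to one gives

$$
\Pi(E\mid Q)\le\Phi(Q)^{1/2^d}\le e^{-r/8^d}.\qquad\square
$$

## Appendix C: Proof of Theorem 3.1

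We may assume that $|\sigma|$ is a probability measure. It is enough to construct a set for (i) and a set for (ii) separately, and to take their intersection.

*Proof of (i).* The argument adapts the classical fact that a derivative vanishes almost everywhere on a level set.

Call a Borel set *thin* if, for some $j$, it meets every line parallel to the $j$th axis in a countable set. By the Lusin–Novikov theorem (Kechris, 1995, Theorem 18.10), a thin set is covered by countably many graphs.

Let $Y$ have law $|\sigma|$, and let $f=d\sigma/d|\sigma|$ take values in $\{-1,1\}$. Let $p_k(z,\cdot)$ be a regular conditional law of $Y_k$ given $(Y_{k+1},\dots,Y_d)=z$. Composing these kernels gives conditional laws $\lambda_k(z,\cdot)$ of $(Y_1,\dots,Y_k)$, with

$$
\lambda_k\{z,d(y,t)\}=\lambda_{k-1}\{(t,z),dy\}\,p_k(z,dt).
$$

For $u\in\mathbb R^k$ and $z\in\mathbb R^{d-k}$, define the Borel functions

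$$
H_k^\pm(u,z)=\int\mathbf 1(v\le u)\,f^\pm(v,z)\,\lambda_k(z,dv),\qquad H_k=H_k^+-H_k^-,
$$

with $H_0^\pm=f^\pm$. Then $H_d=H$, the function $H_0=f$ never vanishes, and

$$
H_k(y,t,z)=\int_{(-\infty,t]}H_{k-1}(y,s,z)\,p_k(z,ds),\qquad y\in\mathbb R^{k-1}. \tag{C.1}
$$

Thus $\{H=0\}$ is contained in the union of the sets $E_k=\{H_k=0,\ H_{k-1}\ne0\}$, $1\le k\le d$.

Let $\Gamma$ be the set of $x$ such that, for some $j\le k$, the coordinate $x_j$ is an atom of the $j$th margin of $\lambda_k\{(x_{k+1},\dots,x_d),\cdot\}$. It is a finite union of thin sets.

With the convention $0/0=0$, let $D_k$ be the Borel set of points $(y,t,z)$ such that

$$
H_k(y,t,z)=0,\qquad\liminf_{h\downarrow0,\ h\in\mathbb Q}\frac{|H_k(y,t+h,z)|}{p_k\{z,(t,t+h]\}}>0 .
$$

At such a point, the denominator is positive for every $h>0$. By right-continuity, the numerator is then nonzero for all sufficiently small real $h>0$. A subset of $\mathbb R$ has only countably many points isolated from the right, so $D_k$ is thin.

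Fix $k$ and $z$. The Lebesgue differentiation theorem, after a quantile transformation, shows the following for $p_k(z,\cdot)$-almost every $t$ that is not an atom. The intervals $(t,t+h]$ have positive measure and, for all rational $y$,

$$
\frac1{p_k\{z,(t,t+h]\}}\int_{(t,t+h]}H^\pm_{k-1}(y,s,z)\,p_k(z,ds)\longrightarrow H^\pm_{k-1}(y,t,z)\quad\text{as }h\downarrow0. \tag{C.2}
$$

By monotonicity in $y$, (C.2) extends to every common continuity point of $H^\pm_{k-1}(\cdot,t,z)$. If $(y,t,z)\notin\Gamma$, then $t$ is not an atom and $y$ is such a continuity point.

It follows from (C.1) and (C.2) that a point $(y,t,z)\in E_k\setminus\Gamma$ belongs to $D_k$, unless $t$ lies in a $p_k(z,\cdot)$-null set depending only on $z$. The Borel set $E_k\setminus(\Gamma\cup D_k)$ is therefore $|\sigma|$-null. The set $\Gamma\cup D_1\cup\dots\cup D_d$ has the required properties.

*Proof of (ii).* Write $\kappa=\kappa_d$, and let $\mathcal B(x,\varepsilon)$ be the closed ball for the supremum norm. Set

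$$
N=\Big\{x:\limsup_{\varepsilon\downarrow0}\varepsilon^{\kappa-d}\,|\sigma|\{\mathcal B(x,\varepsilon)\}=\infty\Big\}.
$$

The set where a finite measure has infinite upper $s$-dimensional density has zero $s$-dimensional Hausdorff measure (Mattila, 1995, Theorem 6.9). Hence $N$ has dimension at most $d-\kappa$.

Suppose that $|\sigma|(\{H=0\}\setminus N)>0$. After possibly replacing $\sigma$ by $-\sigma$, there are a compact set $E\subset\{H=0\}$ and a constant $K$ such that $\sigma^+(E)>0=\sigma^-(E)$ and

$$
|\sigma|\{\mathcal B(x,\varepsilon)\}\le K\varepsilon^{d-\kappa},\qquad x\in E,\ \varepsilon>0. \tag{C.3}
$$

Let $\Sigma_j(t,\varepsilon)=\{y:|y_j-t|\le\varepsilon\}$. The intersection of this slab with $E$ is covered by $O(\varepsilon^{1-d})$ balls of radius $\varepsilon$ centered in $E$. After enlarging $K$,

$$
|\sigma|\{E\cap\Sigma_j(t,\varepsilon)\}\le K\varepsilon^{1-\kappa}\qquad\text{for all }j,\ t\text{ and }\varepsilon\le1. \tag{C.4}
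$$

Differentiate the $j$th margin of $|\sigma|$ restricted to $E$ with respect to the $j$th margin of $|\sigma|$. For $|\sigma|$-almost every $x\in E$, this shows that the ratio

$$
|\sigma|\{E\cap\Sigma_j(x_j,\varepsilon)\}\big/|\sigma|\{\Sigma_j(x_j,\varepsilon)\}
$$

has a positive limit as $\varepsilon\downarrow0$. Passing to a compact subset of $E$ of positive measure and enlarging $K$, we may thus also assume that $|\sigma|\{\Sigma_j(x_j,\varepsilon)\}\le K\varepsilon^{1-\kappa}$ for all $x\in E$, all $j$ and all $\varepsilon\le1$. Since $H=0$ on $E$, it follows that

$$
|H|\le dK\varepsilon^{1-\kappa}\quad\text{on }A_\varepsilon=\bigcup_{x\in E}\mathcal B(x,\varepsilon). \tag{C.5}
$$

There is a half-open dyadic cube $Q$ with

$$
\sigma(E\cap Q)>\sigma^-(Q). \tag{C.6}
$$

Otherwise, $\sigma^-$ would dominate the restriction of $\sigma$ to $E$ on all open sets, hence on all Borel sets, contradicting $\sigma^-(E)=0$.

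Apply Lemma B.1 to $A_\varepsilon$ and $Q$, with $\Pi$ uniform on $Q$ and $r=\lceil\log(1/\varepsilon)/(3d)\rceil$. It provides $O(\varepsilon^{-1/2})$ boxes, with union $W$, such that $(A_\varepsilon\cap Q)\setminus W$ has volume $O(\varepsilon^{3\kappa})$. We bound the mass of $E\cap Q$ in three parts.

First, the $\sigma$-measure of a box is an alternating sum of the values of $H$ at its vertices. By (C.5),

$$
\sigma(E\cap W)\le\sigma(W)+\sigma^-(Q)\le O(\varepsilon^{1/2-\kappa})+\sigma^-(Q).
$$

Second, consider the points of $E$ within distance $\varepsilon$ of a hyperplane containing a face of $Q$ or of one of the boxes. By (C.4), their total mass is $O(\varepsilon^{1/2-\kappa})$.

Third, every remaining point $x$ of $E\cap Q$ satisfies $\mathcal B(x,\varepsilon)\subset(A_\varepsilon\cap Q)\setminus W$. A maximal $\varepsilon$-separated set of such points therefore has $O(\varepsilon^{3\kappa-d})$ elements. By (C.3), the remaining points have mass $O(\varepsilon^{2\kappa})$.

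Letting $\varepsilon\downarrow0$ gives $\sigma(E\cap Q)\le\sigma^-(Q)$, which contradicts (C.6). $\square$

## Appendix D: Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* Extend $H$ to $[-\infty,\infty]^d$ by taking limits, and put

$$
A=\{|H|\le\lambda^{1/3}\},\qquad r=\lceil\log(1/\lambda)/(9d)\rceil .
$$

Markov's inequality gives $\mu(A^c)\le\lambda^{1/3}$. Also, $4^{dr}\le4^d\lambda^{-1/6}$ and $e^{-r/8^d}\le\lambda^{\kappa_d}$.

Fix $x\in\mathbb R^d$, and apply Lemma B.1 in each of the $2^d$ orthants with vertex $x$, taking for $\Pi$ the product of the margins of $\mu$. This gives at most $8^d\lambda^{-1/6}$ disjoint boxes. The part of $A$ that they leave uncovered has $\Pi$-measure at most $\lambda^{\kappa_d}$. Each box $B$ has its vertices in $A$, so that $|\mu(B)-\nu(B)|\le2^d\lambda^{1/3}$.

Consequently, any union $O$ of these orthants satisfies

$$
\mu(O)\le\mu(A^c)+\phi_F(\lambda^{\kappa_d})+\sum_{B\subset O}\mu(B)
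\le\lambda^{1/3}+\phi_F(\lambda^{\kappa_d})+\nu(O)+16^d\lambda^{1/6}.
$$

Taking for $O$ the set $(-\infty,x]$ and then its complement proves (4.1). $\square$

*Proof of Theorem 4.2.* We begin with (i). If $\Lambda\le m^{-1/2}$, then (4.1) and (4.2) give

$$
\|H\|_\infty\le2\cdot16^dm^{-1/12}+\frac{2(I_m+\log2)}{\kappa_d\log m}<\frac{b_dI_m}{\log m}
$$

for a suitable $b_d$. The assumption of (i) thus forces $m\Lambda>\sqrt m$, and Proposition 2.1(ii) applies.

For (iii), suppose that $m\Lambda$ is bounded along a subsequence. Then (4.1) and (4.2) give $\|H\|_\infty=O(m^{-\kappa_d})$ along it, a contradiction. Hence $m\Lambda\to\infty$.

Claims (ii) and (iv) use a common construction. Let $a=1/(8d)$, $0<w\le a/2$ and $0<\theta\le a$. Let $\upsilon$ be the uniform law on $[-1,1]^d$, and consider the following subsets of this cube:

$$
\mathcal S=\{a-w<\|x\|_1\le a\},\qquad\mathcal O=\{\|x\|_1>a\}.
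$$

The shell $\mathcal S$ has measure $v=\{a^d-(a-w)^d\}/d!$, so that $c_dw\le v\le w$ for some $c_d>0$. Let $\mu$ and $\nu$ have the $\upsilon$-densities

$$
f_\pm(x)=\frac{1-\theta}{\upsilon(\mathcal O)}\mathbf 1_{\mathcal O}(x)+\frac\theta v\Big(1\pm\prod_{j=1}^d\operatorname{sgn}x_j\Big)\mathbf 1_{\mathcal S}(x).
$$

Reflecting any one coordinate exchanges the two laws, so $I(F)=I(G)$ and $L(F)=L(G)$. They have the same margins since $d\ge2$, and their total variation distance is $\theta$. By (2.1),

$$
|H(x)|=\frac{2\theta}v\,\upsilon(\mathcal S\cap\{y:y>|x|\}).
$$

This vanishes on $\mathcal O$, is at most $\theta w^d/v$ on $\mathcal S$, and is largest at the origin. Therefore

$$
\|H\|_\infty=2^{1-d}\theta,\qquad\Lambda\le2\theta^3w^{2d}/v^2. \tag{D.1}
$$

Note also that $f_\pm\le(1-a)^{-1}\le16/15$ on $\mathcal O$.

To prove (ii), recall that the product of the margins minimizes the Kullback–Leibler divergence from $\mu$ to a product measure. Hence

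$$
I(F)\le\int f_+\log f_+\,d\upsilon\le\log(16/15)+\theta\log(2\theta/v)\le\tfrac12+\theta\log(1/v).
$$

Take $w=a/(2m)$, so that $\log(1/v)\le K_d\log m$ for some constant $K_d$ and all $m\ge2$. Take $\theta=I_m/(2K_d\log m)$, which tends to zero. Then $I(F)\le I_m$. By (D.1),

$$
\|H\|_\infty=\frac{I_m}{2^dK_d\log m},\qquad\Lambda=O(w^{2d-2})=O(m^{-2}).
$$

Proposition 2.1(iii) shows that the change is missed.

To prove (iv), take $\theta=v/2$, so that $f_\pm\le16/15$ everywhere. Each marginal density, relative to the uniform law on $[-1,1]$, is at least $(1-\theta)(1-a)\ge(1-a)^2$. The product of the marginal densities is thus at least $(1-a)^{2d}\ge3/4$, and $L(F)\le2$.

Finally, take $w=2^dh_m/c_d$, which is at most $a/2$ for large $m$. By (D.1), $\|H\|_\infty=2^{-d}v\ge h_m$ and $\Lambda\le w^{2d+1}=o(1/m)$. Since $\theta\to0$, Proposition 2.1(iii) applies again. $\square$
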